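\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,bm}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\Cyc}{\mathsf{C}}

\begin{document}
\title{On Zero-Error Capacity of Graphs with One Edge: Odd Cycles and the Factor $\log 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider channels with $m$ memories in which exactly one pair of input words is distinguishable. We show that their zero-error capacities already determine the Shannon capacity of the complement of every odd cycle: its logarithm is the limit of $m$ times the capacity along an explicit family of binary channels. More generally, we identify this limit whenever the two words overlap in all but $o(m)$ symbols, the overlap has period $o(m)$, and its type, a pair of integers, is fixed. In this regime the ratio of the capacity to the rate of the quasi 2-code of Cao, Chen and Bai converges. We determine when its limit is $1$, and we prove that the largest possible limit is exactly $\log 3$. We also give an upper bound that is valid for every graph with one edge. If the two strings of the quasi 2-code have as lengths the least periods of the two words, the ratio is at most $\log 3$ for every $m$.
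\end{abstract}
\begin{IEEEkeywords}
zero-error capacity, channel with memory, graph with one edge, odd cycle, shift graph
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
For zero-error communication, a memoryless channel is described by a graph $H$ whose edges join the input symbols that never produce a common output. Let $M_k(H)$ be the largest size of a set of $k$-tuples of vertices in which any two tuples are adjacent in some coordinate, and let
$$\Theta(H)\triangleq\sup_{k\ge1}M_k(H)^{1/k}.$$
The zero-error capacity of the channel is $\log\Theta(H)$, all logarithms being binary. Since our edges join distinguishable inputs, $\Theta(H)$ is what is usually called the Shannon capacity of the complement of $H$.

Shannon \cite{Shannon} posed the problem of finding $\Theta$ in 1956. For the cycle $\Cyc_5$ it was solved by Lov\'asz \cite{Lovasz} in 1979, but $\Theta(\Cyc_N)$ is not known for any odd $N\ge7$. Even the inequality $\Theta(\Cyc_N)>2$ for all odd $N$ was only proved in 2003, by Bohman and Holzman \cite{BH}, whose bound was improved by Zhu \cite{Zhu} in 2024. The value for the complement of $\Cyc_7$ is not known either; see \cite{BPZ} for recent bounds.

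In 1998, Ahlswede \emph{et al.} \cite{ACZ} turned to channels with memory. With $m$ memories, the channel is described by a graph $G$ on the words of length $m+1$, and two inputs can be told apart if they show the two ends of an edge at the same position. The binary channels with one memory were settled in \cite{ACZ,CFK,CCGY}, and several classes with two memories were treated by Zhang \emph{et al.} \cite{ZLHB}. In 2026, Wu \emph{et al.} \cite{WCLB} found the capacity $C(G)$ of the stars in which one word is adjacent to all the others.

The work closest to ours is that of Cao, Chen and Bai \cite{CCB} on the graph $G(\bu,\bv)$ whose only edge is $\bu\bv$. They constructed the best code generated by two strings, the \emph{quasi 2-code}, whose rate we denote by $R(G)$. They proved that $C(G)=R(G)$ when one of the two words is constant, and in ten of the eleven binary cases with two memories. For the remaining Case~11, $G(001,100)$, they found a code that beats $R(G)$ by about four percent. They concluded by asking for a general upper bound for graphs with one edge, in the hope that it would often match $R(G)$. This leaves open whether Case~11 is a small accident, how large $C(G)/R(G)$ can be, and whether graphs with one edge admit a complete solution as the stars do.

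We show that Case~11 is the first member of a family that contains the odd cycle problem. Let
\begin{equation}\label{eq:family}
G_{N,k}\triangleq G\big((0^{N-1}1)^k,(10^{N-1})^k\big),\qquad N\ge2,\ k\ge1,
\end{equation}
so that Case~11 is $G_{3,1}$. Then $R(G_{N,k})=1/(Nk)$, whereas
$$\lim_{k\to\infty}Nk\,C(G_{N,k})=\log\Theta(\Cyc_N),$$
with an explicit error term (Corollary~\ref{cor:cycle}). A complete solution for the binary graphs with one edge would therefore determine $\Theta(\Cyc_N)$ for every $N$. Two edges suffice to obtain the complement of $\Cyc_7$ in the same way.

This is one case of our main result, Theorem~\ref{thm:limit}. It concerns pairs of words, over any alphabet, that overlap in all but $o(m)$ symbols and whose overlap has period $o(m)$. Such a pair has a \emph{type} $(N,e)$, and for each fixed type $mC(G)$ tends to the zero-error capacity of an explicit memoryless channel. Table~\ref{table} lists the limits. In this regime the quasi 2-code is optimal to first order exactly when $N$ is even or $(N,e)=(1,1)$, and the largest limit of $C(G)/R(G)$ is $\log3\approx1.585$.

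Theorem~\ref{thm:upper} is an upper bound for every graph with one edge, and it is most useful for words with long periods. Its second part gives $C(G)\le R(G)\log3$, for every $m$, when the lengths of the two strings of the quasi 2-code are the least periods of $\bu$ and $\bv$. We do not prove this inequality for all pairs of words, and we do not determine the capacity of Case~11 itself.

\begin{table}
\renewcommand\arraystretch{1.3}
\caption{Limits for graphs of a fixed type $(N,e)$, under the assumption of Theorem~\ref{thm:limit}}\label{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$N$ & $e$ & $\lim mC(G)$ & $\lim C(G)/R(G)$ & Binary example\\
\hline
even & $0,1,2$ & $1$ & the same & $G_{N,k}$ ($e=0$)\\
\hline
$1$ & $1$ & $\infty$ & $1$ & $G(0^{m+1},0^m1)$\\
\hline
$1$ & $2$ & in $[\frac12\log5,\log3]$ & the same & $G(10^m,0^m1)$\\
\hline
$3$ & $0,1$ & $\log3$ & the same & $G_{3,k}$ ($e=0$)\\
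\hline
$5$ & $0$ & $\frac12\log5$ & the same & $G_{5,k}$\\
\hline
odd, $\ge7$ & $0$ & $\log\Theta(\Cyc_N)$ & the same & $G_{N,k}$\\
\hline
\multicolumn{2}{|c|}{other types with $N\ge3$ odd} & in $(1,\log\Theta(\Cyc_N)]$ & the same & \\
\hline
\end{tabular}
\end{table}

\section{Zero-Error Capacity with and without Memories}\label{sec:model}
Let $\mc{X}$ be a finite alphabet, $m\ge1$ and $L\triangleq m+1$. The length of a word $\bx$ is $\ell(\bx)$, and its symbols are numbered from $0$. A word $\bs\in\mc{X}^L$ \emph{occurs at position $i$} of $\bx$ if $x_ix_{i+1}\cdots x_{i+m}=\bs$. Thus a word of length $\lambda+m$ has the $\lambda$ possible positions $0,\ldots,\lambda-1$.

\begin{defn}
Let $G$ be a graph on $\mc{X}^L$. Two words of equal length are \emph{distinguishable} for $G$ if the words of length $L$ occurring in them at some common position are adjacent in $G$. A \emph{code} is a set of pairwise distinguishable words of equal length. The \emph{zero-error capacity} $C(G)$ is the supremum of $\frac1n\log|\mc{A}|$ over all $n$ and all codes $\mc{A}$ of length $n$.
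\end{defn}

Codes can be concatenated, so this supremum is also the limit of the best rate at length $n$. Reversing all words does not change it.

A \emph{homomorphism} of graphs is a map that sends adjacent vertices to adjacent vertices. If $H$ has a homomorphism to $H'$, then $\Theta(H)\le\Theta(H')$. In particular, $\Theta(H)\le c$ if $H$ is $c$-colorable. For an infinite graph, $\Theta$ is the supremum of its values on finite subgraphs. We regard $\Cyc_N$ as the graph on $\Z_N$ with the edges $\{\tau,\tau+1\}$, so that $\Cyc_2$ is a single edge. We will use that $\Theta(\Cyc_5)=\sqrt5$ \cite{Lovasz}, and that $\Theta(\Cyc_N)>2$ for every odd $N\ge3$ \cite{BH}.

The first lemma compares a channel with memory to a memoryless one.
\begin{lemma}\label{lm:block}
Let $G$ be a graph on $\mc{X}^L$, let $H$ be a graph without loops, and let $\lambda\ge1$ be an integer.
\begin{enumerate}
\item If the vertices of $H$ can be mapped to words of length $\lambda$ so that adjacent vertices go to distinguishable words, then $C(G)\ge\frac1\lambda\log\Theta(H)$.
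\item If there is a map $\phi:\mc{X}^{\lambda+m}\to V(H)$ that sends distinguishable words to adjacent vertices, then $C(G)\le\frac1\lambda\log\Theta(H)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), take a set of $k$-tuples of vertices, any two of which are adjacent in some coordinate, and replace each vertex by its word. The result is a code of length $k\lambda$ and of the same size.

For 2), take a code of length $k\lambda+m$. Apply $\phi$ to the $k$ subwords of length $\lambda+m$ that start at $0,\lambda,\ldots,(k-1)\lambda$ in each codeword. Every occurrence lies inside one of these subwords, so the $k$-tuples of any two codewords are adjacent in some coordinate. Hence the code has at most $\Theta(H)^k$ words.
\end{IEEEproof}

The next lemma is the argument of Lov\'asz \cite{Lovasz}, in the form that we need.
\begin{lemma}\label{lm:bessel}
Let $f_1,\ldots,f_M$ be pairwise orthogonal real vectors that all have the entry $1$ in one fixed coordinate. Then $M\le\max_j\|f_j\|^2$.
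\end{lemma}
\begin{IEEEproof}
Bessel's inequality for the unit vector of that coordinate gives $\sum_j\|f_j\|^{-2}\le1$.
\end{IEEEproof}

We now recall the quasi 2-code for $G=G(\bu,\bv)$, where $\bu\ne\bv$. An integer $g$ with $1\le g\le\ell(\bx)$ is a \emph{period} of $\bx$ if $x_i=x_{i+g}$ whenever both symbols exist. The least period is denoted by $\pi(\bx)$. For real $a,b>0$, let $r(a,b)\triangleq-\log\xi$, where $\xi$ is the positive root of $\xi^a+\xi^b=1$. This function is decreasing in each argument, and
$$r(a,a)=1/a,\qquad r(ca,cb)=r(a,b)/c\quad(c>0).$$
Let $p$ be the length of the longest common prefix of $\bu$ and $\bv$. We call the pair \emph{normalized} if its longest common suffix has length at most $p$. This can always be arranged by reversing both words. For a normalized pair and $\bs\in\{\bu,\bv\}$, let $\ell_{\bs}$ be the least period of $\bs$ that is at least $L-p$. The quasi 2-code consists of the concatenations of two strings: the prefix of $\bu$ of length $\ell_{\bu}$ and the prefix of $\bv$ of length $\ell_{\bv}$. By \cite[Theorem~1]{CCB},
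\begin{equation}\label{eq:R}
C(G)\ge R(G)\triangleq r(\ell_{\bu},\ell_{\bv})\ge1/L.
\end{equation}

For $\bs,\bt\in\{\bu,\bv\}$, let $D(\bs,\bt)$ be the set of \emph{gaps} $g\ge1$ such that, in some word, $\bs$ occurs at position $0$ and $\bt$ at position $g$. Equivalently, either $g\ge L$, or the last $L-g$ symbols of $\bs$ are the first $L-g$ symbols of $\bt$. These sets record the correlations of the two words in the sense of Guibas and Odlyzko \cite{GO}.

\begin{lemma}\label{lm:gaps}
Let $\bs,\bt\in\{\bu,\bv\}$. In 2) and 3), assume that the pair is normalized.
\begin{enumerate}
\item If $g\in D(\bv,\bu)$ and $g'\in D(\bu,\bv)$, then $g+g'\in D(\bv,\bv)$.
\item The least element of $D(\bs,\bu)\cap D(\bs,\bv)$ is $\ell_{\bs}$, and every $g\in D(\bs,\bt)$ with $g\ge\ell_{\bs}$ lies in this intersection.
\item A gap in $D(\bu,\bt)\cap D(\bv,\bt)$ lies in all four sets $D(\cdot,\cdot)$.
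\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), we have $v_{g+g'+i}=u_{g'+i}=v_i$ whenever $0\le i<L-g-g'$.

The prefixes of length $L-g$ of $\bu$ and $\bv$ are equal exactly when $g\ge L-p$. So a gap $g\ge L-p$ lies in both or neither of $D(\bs,\bu)$ and $D(\bs,\bv)$, and a smaller gap lies in at most one of them. This gives 2).

In 3) we may assume $g<L$. Then $\bu$ and $\bv$ have a common suffix of length $L-g$, so $g\ge L-p$, and the preceding observation applies to both choices of $\bs$.
\end{IEEEproof}

Finally, the deletion argument in the proof of \cite[Theorem~2]{CCB} can be stated for arbitrary words.
\begin{lemma}\label{lm:delete}
Let $h=\min D(\bu,\bv)$ and $h'=\min D(\bv,\bu)$. Then $C(G(\bu,\bv))\le r(h,h')$.
\end{lemma}
\begin{IEEEproof}
By symmetry, let $h\le h'$. Let $A_n$ be the largest size of a code of length $n$, and split such a code, for large $n$, into two parts. The first part consists of the codewords in which $\bv$ occurs at no position below $h$. They remain pairwise distinguishable when their first $h$ symbols are deleted. Every other codeword has $\bv$ at some position $i<h$. Then $\bu$ occurs neither before $i$ nor between $i$ and $i+h'-1$. So these codewords remain pairwise distinguishable when their first $h'$ symbols are deleted. Thus $A_n\le A_{n-h}+A_{n-h'}$, which gives the bound.
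\end{IEEEproof}

\section{Limits and Upper Bounds for the Graphs with One Edge}\label{sec:oneedge}
We first treat words with a long periodic overlap, for which the capacity can be identified to first order. Afterwards we prove the general upper bound.

\subsection{Limit theorem for words with a periodic overlap}
\begin{defn}\label{def:type}
Suppose that the distinct words $\bu,\bv\in\mc{X}^L$ are written as
$$\bu=\bm{a}\bw,\qquad\bv=\bw\bm{b},$$
where $\bw$ is nonempty and $\ell(\bm{a})=\ell(\bm{b})=\delta\ge1$. Let $\rho\triangleq\pi(\bw)$ and $N\triangleq\rho/\gcd(\rho,\delta)$, and let $e\in\{0,1,2\}$ be the number of words among $\bu,\bv$ that do not have period $\rho$. We say that $G(\bu,\bv)$ has \emph{type} $(N,e)$, with \emph{shift} $\delta$ and \emph{period} $\rho$.
\end{defn}

If $N=1$ and $\bu$ has period $\rho$, then $\bu$ begins with $\bw$, because $\rho$ divides $\delta$. Hence the type $(1,0)$ would force $\bu=\bv$, and it does not occur. Reversing both words and exchanging their names preserves the form in Definition~\ref{def:type}, together with $\delta$, $\rho$, $N$ and $e$.

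\begin{defn}\label{def:H}
For $(N,e)\ne(1,0)$, the graph $H_{N,e}$ is defined as follows, where $\tau\in\Z_N$ and $\alpha,\beta,\gamma\in\Z$.
\begin{itemize}
\item $H_{N,0}$ is the cycle $\Cyc_N$.
\item $H_{N,1}$ has the vertices $(\tau,\alpha)$. Its edges join $(\tau,\alpha)$ to $(\tau+1,\beta)$ for $\alpha<\beta$.
\item $H_{N,2}$ has the vertices $(\tau,\alpha,\beta)$ with $\alpha<\beta$. Its edges join $(\tau,\alpha,\beta)$ to $(\tau+1,\beta,\gamma)$ for $\alpha<\beta<\gamma$.
\end{itemize}
\end{defn}

The graph $H_{1,1}$ is an infinite complete graph, and $H_{1,2}$ is the shift graph of Erd\H{o}s and Hajnal \cite{EH}. Our main result is the following.

\begin{theorem}\label{thm:limit}
Fix a type $(N,e)$. Along any sequence of graphs $G=G(\bu,\bv)$ of this type with $(\delta+\rho)/m\to0$,
\begin{equation}\label{eq:limit}
mC(G)\to\log\Theta(H_{N,e}).
\end{equation}
If $(N,e)\ne(1,1)$, then $C(G)/R(G)$ has the same limit. This limit is $1$ for even $N$, lies in $(1,\log3]$ for odd $N$, and equals $\log 3$ for the type $(3,0)$. If $(N,e)=(1,1)$, then the limit in \eqref{eq:limit} is infinite and $C(G)/R(G)\to1$.
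\end{theorem}

The proof rests on four lemmas. In the first three we keep the notation of Definition~\ref{def:type} and put
$$\lambda\triangleq L-2\delta-\rho,$$
which we assume to be positive. Each occurrence of $\bu$ or $\bv$ contains a specified copy of $\bw$, which we call its \emph{core}. For an occurrence at position $i$, the core starts at $i+\delta$ if the word is $\bu$, and at $i$ if it is $\bv$.

\begin{lemma}\label{lm:sync}
Let $\bs,\bt\in\{\bu,\bv\}$ occur in one word at positions $i$ and $i+g$, respectively, where $0<g<\lambda$. Then the following hold.
\begin{enumerate}
\item The starting points of the two cores are congruent modulo $\rho$.
\item If $\bt=\bu$, then $\bu$ has period $\rho$. If $\bs=\bv$, then $\bv$ has period $\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The cores have length $L-\delta$, and their starting points differ by some $d$ with $0\le d\le g+\delta$. So they share at least $L-2\delta-g>\rho$ symbols. The first $\rho$ shared symbols show that $w_0\cdots w_{\rho-1}$ is invariant under the cyclic shift by $d$. Hence $\gcd(d,\rho)$ is a period of $\bw$. As $\rho$ is the least period, it divides $d$.

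In 2) there is nothing to prove for $(\bs,\bt)=(\bu,\bv)$. If $(\bs,\bt)=(\bv,\bu)$, the union of the two cores covers both occurrences. This union has period $\rho$, since the cores have period $\rho$ and share more than $\rho$ symbols. If $\bs=\bt$, then $g$ is a period of $\bs$, and the core of $\bs$ has length at least $g+\rho$. Any two coordinates of $\bs$ at distance $\rho$ can therefore be moved into the core by a common multiple of $g$, and so they carry the same symbol.
\end{IEEEproof}

\begin{lemma}\label{lm:typeupper}
$C(G)\le\frac1\lambda\log\Theta(H_{N,e})$.
\end{lemma}
\begin{IEEEproof}
Every orbit of $c\mapsto c+\delta$ on $\Z_\rho$ has length $N$. So there is a map $\theta:\Z_\rho\to\Z_N$ with $\theta(c+\delta)=\theta(c)+1$ for all $c$.

We define a map $\phi$ on $\mc{X}^{\lambda+m}$. A word in which neither $\bu$ nor $\bv$ occurs is distinguishable from no word, and may be mapped anywhere. In any other word $\bx$, all cores start in one residue class $c$ by Lemma~\ref{lm:sync}, and we put $\tau(\bx)\triangleq\theta(c)$. The same lemma gives two further facts.
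\begin{itemize}
\item If $\bu$ does not have period $\rho$, it occurs at most once in $\bx$, and before every occurrence of $\bv$. Let $\alpha(\bx)$ be its position, or $-1$ if it does not occur.
\item If $\bv$ does not have period $\rho$, it occurs at most once in $\bx$, and after every occurrence of $\bu$. Let $\beta(\bx)$ be its position, or $\lambda$ if it does not occur.
\end{itemize}
For $e=1$ we may assume, by reversal, that $\bv$ is the word without period $\rho$. Let
$$\phi(\bx)\triangleq\begin{cases}\tau(\bx),&e=0,\\(\tau(\bx),\beta(\bx)),&e=1,\\(\tau(\bx),\alpha(\bx),\beta(\bx)),&e=2.\end{cases}$$
Suppose that $\bv$ occurs in $\bx$ and $\bu$ occurs in $\by$ at the same position $i$. Then $\tau(\by)=\theta(i+\delta)=\tau(\bx)+1$. If $e\ge1$, then $\beta(\bx)=i<\beta(\by)$, and if $e=2$, then also $\alpha(\by)=i$. Thus $\phi(\bx)$ and $\phi(\by)$ are adjacent in $H_{N,e}$, and Lemma~\ref{lm:block} applies.
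\end{IEEEproof}

\begin{lemma}\label{lm:typelower}
For every finite subgraph $H'$ of $H_{N,e}$ there is an integer $K$, depending only on $H'$, such that
$$C(G)\ge\frac{\log\Theta(H')}{L+K(\delta+2\rho)}.$$
\end{lemma}
\begin{IEEEproof}
After a translation, the integer coordinates $\alpha,\beta$ of the vertices of $H'$ lie in $\{0,\ldots,K-1\}$ for some $K\ge1$. Choose a multiple $B$ of $\rho$ with $\delta+\rho\le B\le\delta+2\rho$, and define the positions
$$P(\tau,\alpha)\triangleq(\tau\delta\bmod\rho)+\alpha B.$$
They are well defined because $\rho$ divides $N\delta$. They are smaller than $KB$, and
\begin{equation}\label{eq:spacing}
P(\tau',\beta)-P(\tau,\alpha)>\delta\qquad\text{for all }\tau,\tau'\text{ and }\alpha<\beta.
\end{equation}

Let $\bm{z}_\tau$ be the word of length $L+KB$ whose $i$-th symbol is $w_{(i-\tau\delta)\bmod\rho}$. Every subword of length $\ell(\bw)$ that starts at a coordinate congruent to $\tau\delta$ modulo $\rho$ equals $\bw$. Hence writing $\bv$ over $\bm{z}_\tau$ at a position $j\equiv\tau\delta$ alters only coordinates in $[j+L-\delta,j+L-1]$. Writing $\bu$ at a position $i\equiv(\tau-1)\delta$ alters only coordinates in $[i,i+\delta-1]$. If $j-i\ge\delta$, neither alteration meets the coordinates occupied by the other word. Moreover, a word $\bu$ or $\bv$ that has period $\rho$ already occurs at all its respective positions. We assign words to the vertices as follows.

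If $e=0$, assign $\bm{z}_\tau$ to $\tau$. At position $P(\tau,0)$, the word $\bm{z}_\tau$ shows $\bv$ and $\bm{z}_{\tau+1}$ shows $\bu$.

If $e=1$, assume again that $\bu$ has period $\rho$. Assign to $(\tau,\alpha)$ the word $\bm{z}_\tau$ with $\bv$ written at $P(\tau,\alpha)$. For $\alpha<\beta$, the word of $(\tau+1,\beta)$ still shows $\bu$ at $P(\tau,\alpha)$, by \eqref{eq:spacing}.

If $e=2$, assign to $(\tau,\alpha,\beta)$ the word $\bm{z}_\tau$ with $\bu$ written at $P(\tau-1,\alpha)$ and $\bv$ written at $P(\tau,\beta)$. Both occurrences are present, by \eqref{eq:spacing}. The word of $(\tau+1,\beta,\gamma)$ shows $\bu$ at $P(\tau,\beta)$.

In each case adjacent vertices receive distinguishable words, and Lemma~\ref{lm:block} applies.
\end{IEEEproof}

\begin{lemma}\label{lm:values}
Let $(N,e)\notin\{(1,0),(1,1)\}$. Then $\Theta(H_{N,e})=2$ if $N$ is even, and
$$2<\Theta(\Cyc_{N+4})\le\Theta(H_{N,e})\le3$$
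if $N$ is odd. Moreover, $\Theta(H_{N,e})\le\Theta(\Cyc_N)$ for $N\ge2$.
\end{lemma}
\begin{IEEEproof}
The map $(\tau,\alpha,\beta)\mapsto(\tau,\beta)$ is a homomorphism from $H_{N,2}$ to $H_{N,1}$. For $N\ge2$, the map $(\tau,\beta)\mapsto\tau$ is a homomorphism from $H_{N,1}$ to $\Cyc_N$. A cycle is $3$-colorable, an even cycle is $2$-colorable, and each $H_{N,e}$ has an edge. This proves the claim for even $N$ and the upper bounds for $N\ge2$.

For $H_{1,2}$ we use the usual incidence vectors of arcs. Take orthonormal coordinate vectors $\varepsilon_*$ and $\varepsilon_\alpha$, $\alpha\in\Z$, and assign $\varepsilon_*+\varepsilon_\alpha-\varepsilon_\beta$ to the vertex $(0,\alpha,\beta)$. These vectors have squared norm $3$, and adjacent vertices receive orthogonal vectors. Lemma~\ref{lm:bessel}, applied to their $k$-fold tensor products, gives $M_k(H_{1,2})\le3^k$.

For the lower bound, the vertices $(j\bmod N,j,j+1)$, $0\le j\le N+2$, form a path in $H_{N,2}$. Both ends of this path are adjacent to $(1\bmod N,1,N+2)$. So $H_{N,2}$ contains $\Cyc_{N+4}$, and this cycle has a homomorphism to each $H_{N,e}$. For odd $N$ we have $\Theta(\Cyc_{N+4})>2$ by \cite{BH}.
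\end{IEEEproof}

We can now assemble the proof of the main theorem.
\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
The assumption implies $m\to\infty$ and $\lambda/m\to1$, so we may suppose that $\lambda>\delta$. Lemma~\ref{lm:typeupper} gives $\limsup mC(G)\le\log\Theta(H_{N,e})$. Lemma~\ref{lm:typelower} gives $\liminf mC(G)\ge\log\Theta(H')$ for every finite subgraph $H'$. This proves \eqref{eq:limit}.

Let $(N,e)\ne(1,1)$, and normalize the pair. Suppose that $\ell_{\bs}<\lambda$ for some $\bs\in\{\bu,\bv\}$. By Lemma~\ref{lm:gaps}, $\bs$ can be followed at the gap $\ell_{\bs}$ by $\bu$, and also by $\bv$. The first part of Lemma~\ref{lm:sync}, used for both possibilities, gives $\ell_{\bs}+\delta\equiv\ell_{\bs}\pmod\rho$, so $N=1$. The second part shows that $\bu$ has period $\rho$. Then the type is $(1,1)$, a contradiction. Hence $1/L\le R(G)\le1/\lambda$, and $mR(G)\to1$. The assertions about the limit follow from Lemma~\ref{lm:values} and $\Theta(\Cyc_3)=3$.

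Let $(N,e)=(1,1)$. Clearly $\Theta(H_{1,1})=\infty$. By reversal, assume that $\bu$ has period $\rho$ and $\bv$ does not. Both words begin with $\bw$, and $\ell(\bw)>L/2$, so the pair is normalized. Let $h=\min D(\bu,\bv)$. Since $h\le\delta<\lambda$, Lemma~\ref{lm:sync} gives $h\equiv\delta\equiv0\pmod\rho$. So $h\in D(\bu,\bu)$, and $\ell_{\bu}\le h$ by Lemma~\ref{lm:gaps}. Lemma~\ref{lm:sync} also gives $\min D(\bv,\bu)\ge\lambda$. By \eqref{eq:R} and Lemma~\ref{lm:delete},
$$R(G)\le C(G)\le r(h,\lambda)\le r(h\lambda/L,\lambda)=\frac L\lambda\,r(h,L)\le\frac L\lambda\,R(G).$$
Thus $C(G)/R(G)\to1$.
\end{IEEEproof}

\begin{remark}
The limit for the type $(3,1)$ is also $\log3$. Let $F_j$ be the graph on $\Z_{3j-1}$ in which two residues are adjacent if their difference is one of $j,\ldots,2j-1$. Schrijver and Polak proved that $\Theta(F_j)\to3$ as $j\to\infty$; see \cite[Chapter~9]{Polak} and \cite[Section~1.2]{BBZ}. Multiplication by $3$ turns these differences into $1,4,\ldots,3j-2$. So $F_j$ is isomorphic to the graph on $\{0,\ldots,3j-2\}$ in which $\alpha<\beta$ are adjacent if $\beta-\alpha\equiv1\pmod3$. The map $\alpha\mapsto(\alpha\bmod3,\alpha)$ is a homomorphism from this graph to $H_{3,1}$. Hence $\Theta(H_{3,1})=3$, which completes Table~\ref{table}.
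\end{remark}

\subsection{Upper bound for every graph with one edge}
The factor $\log3$ also appears for words with no short period, and there no limit is needed.

\begin{theorem}\label{thm:upper}
Let $G=G(\bu,\bv)$ be any graph with one edge.
\begin{enumerate}
\item We have
$$C(G)\le\frac{\log3}{\min\{\pi(\bu),\pi(\bv)\}}.$$
\item If the pair is normalized, $\ell_{\bu}=\pi(\bu)$ and $\ell_{\bv}=\pi(\bv)$, then
$$R(G)\le C(G)\le R(G)\log3.$$
\end{enumerate}
\end{theorem}

We prove both parts together. For 1), put $d_{\bu}=d_{\bv}=\min\{\pi(\bu),\pi(\bv)\}$. For 2), put $d_{\bs}=\ell_{\bs}$ and name the words so that $d_{\bu}\le d_{\bv}$. In either setting we have to show that
\begin{equation}\label{eq:goal}
C(G)\le r(d_{\bu},d_{\bv})\log3.
\end{equation}
Call a gap \emph{two-way} if it lies in $D(\bu,\bv)\cap D(\bv,\bu)$. The following lemma collects the facts about gaps that the proof uses.

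\begin{lemma}\label{lm:props}
In both settings the following hold, where $\{\bs,\bt\}=\{\bu,\bv\}$.
\begin{enumerate}
\item If $g\in D(\bs,\bs)$, then $g\ge d_{\bs}$.
\item If $g\in D(\bs,\bt)$ and $g'\in D(\bt,\bs)\cup D(\bt,\bt)$, then $g+g'\ge d_{\bv}$.
\item If $g\in D(\bs,\bt)\cap D(\bt,\bt)$, then $g\ge d_{\bv}$.
\item If some two-way gap is smaller than $d_{\bv}$, then $2d_{\bu}>d_{\bv}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Statement 1) holds because $d_{\bs}\le\pi(\bs)$. For $g'\in D(\bt,\bs)$, statement 2) follows from 1) and Lemma~\ref{lm:gaps}(1). Everything else is immediate from 1) when $d_{\bu}=d_{\bv}$, so consider the second setting.

If $g'\in D(\bt,\bt)$, then $g'\ge\ell_{\bt}$, and hence $g'\in D(\bt,\bs)$ by Lemma~\ref{lm:gaps}(2). This completes 2). In 3), Lemma~\ref{lm:gaps}(3) gives $g\in D(\bv,\bv)$. For 4), let $g<d_{\bv}$ be two-way. If $g\ge d_{\bu}$, then $g\in D(\bu,\bu)$ by Lemma~\ref{lm:gaps}(2), which contradicts 3) with $(\bs,\bt)=(\bv,\bu)$. So $2d_{\bu}>2g\ge d_{\bv}$ by 2).
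\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We distinguish two cases.

\emph{Case A: some two-way gap is smaller than $2d_{\bv}/3$.}
By Lemma~\ref{lm:props}(2), an occurrence of $\bu$ and an occurrence of $\bv$ are always more than $d_{\bv}/3$ apart. Consider a word of length $d_{\bv}+m$, and divide its positions into the three sets
$$I_j\triangleq\{i\in\Z:jd_{\bv}/3\le i<(j+1)d_{\bv}/3\},\qquad j=0,1,2.$$
By Lemma~\ref{lm:props}(1) and (4), $\bv$ occurs at most once in this word and $\bu$ at most twice. If $\bv$ occurs at a position in $I_j$, give the word the color $j$. Then $\bu$ occurs at no position in $I_j$. If $\bv$ does not occur, give the word any color $j$ such that $\bu$ occurs at no position in $I_j$.

If one word shows $\bv$ and another shows $\bu$ at the same position of $I_j$, then the first has color $j$ and the second does not. Lemma~\ref{lm:block}, with $H$ a triangle, gives $C(G)\le(\log3)/d_{\bv}$. This implies \eqref{eq:goal}.

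\emph{Case B: every two-way gap is at least $2d_{\bv}/3$.}
Let $\xi$ be the positive root of $\xi^{d_{\bu}}+\xi^{d_{\bv}}=1$, and let $q\triangleq\xi^{d_{\bv}}\le1/2$. Define the weights $\omega_{\bu}\triangleq q/(1-q)$ and $\omega_{\bv}\triangleq(1-q)/q$. Then $\omega_{\bu}\omega_{\bv}=1$, and
\begin{equation}\label{eq:weights}
1+\omega_{\bs}=\xi^{-d_{\bs}},\qquad
1+\omega_{\bu}+\omega_{\bv}\le1+\frac1q\le\frac3{2q}\le q^{-\log3}=\xi^{-d_{\bv}\log3},
\end{equation}
where the last inequality holds because $q^{1-\log3}\ge2^{\log3-1}=3/2$.

Call a gap \emph{rigid} if it lies in exactly one of the four sets $D(\cdot,\cdot)$. Fix a length $n\ge L$, and let $\mc{S}$ be the family of all subsets of $\{0,\ldots,n-L\}$ in which no two elements differ by a rigid gap. For $\bx\in\mc{X}^n$, define
$$\sigma_i(\bx)\triangleq\begin{cases}\sqrt{\omega_{\bu}},&\text{if $\bu$ occurs at position $i$},\\-\sqrt{\omega_{\bv}},&\text{if $\bv$ occurs at position $i$},\\0,&\text{otherwise},\end{cases}
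\qquad
f(\bx)\triangleq\Big(\prod_{i\in S}\sigma_i(\bx)\Big)_{S\in\mc{S}}.$$
The entry of $f(\bx)$ at $S=\emptyset$ is $1$.

We first show that distinguishable words $\bx,\by$ have orthogonal vectors. Let $J$ be the set of positions at which each of them shows $\bu$ or $\bv$, and let $i\in J$ be a position at which they show different words. Then $\sigma_i(\bx)\sigma_i(\by)=-1$. No $j\in J$ differs from $i$ by a rigid gap, since such a gap determines the words at both of its ends, and $\bx$ and $\by$ would then show the same word at $i$. So adding or removing $i$ is an involution on $\{S\in\mc{S}:S\subseteq J\}$. It changes the sign of every term in
$$\langle f(\bx),f(\by)\rangle=\sum_{S\in\mc{S},\,S\subseteq J}\ \prod_{j\in S}\sigma_j(\bx)\sigma_j(\by),$$
and the sum is therefore zero.

Next we bound $\|f(\bx)\|^2$. Divide the occurrences of $\bu$ and $\bv$ in $\bx$ into groups, from left to right. The first occurrence not yet used is paired with the next one if the two words are different and their gap is rigid. Otherwise it forms a group by itself. A set in $\mc{S}$ contains at most one position from each group. Hence $\|f(\bx)\|^2$ is at most a product over the groups, in which a single occurrence of $\bs$ contributes $1+\omega_{\bs}$ and a pair contributes $1+\omega_{\bu}+\omega_{\bv}$.

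Take a group other than the last, and let $g$ be the distance from its first occurrence to the first occurrence of the next group. We claim that it contributes at most $\xi^{-g\log3}$.
\begin{itemize}
\item For a pair, $g\ge d_{\bv}$ by Lemma~\ref{lm:props}(2), and the claim follows from \eqref{eq:weights}.
\item For a single $\bs$, let $\bt$ be the other word. If the next occurrence is $\bs$, then $g\ge d_{\bs}$. If it is $\bt$, then $g$ is not rigid, so it also lies in $D(\bs,\bs)$, $D(\bt,\bt)$ or $D(\bt,\bs)$. Accordingly $g\ge d_{\bs}$, $g\ge d_{\bv}$ or $g\ge2d_{\bv}/3$, by Lemma~\ref{lm:props}(1), Lemma~\ref{lm:props}(3) or the assumption of Case~B. Since $\log3>3/2$, we always have $g\log3\ge d_{\bs}$, and the claim follows from \eqref{eq:weights}.
\end{itemize}
These distances add up to at most $n$, and the last group contributes at most $\xi^{-d_{\bv}\log3}$. Thus $\|f(\bx)\|^2\le\xi^{-(n+d_{\bv})\log3}$ for every $\bx$. By Lemma~\ref{lm:bessel}, this also bounds the size of every code of length $n$, and \eqref{eq:goal} follows.
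\end{IEEEproof}

\section{Capacity of Binary Channels Extending Case 11}\label{sec:binary}
Case~11 is the graph $G_{3,1}$ of the family \eqref{eq:family}. Letting $k$ grow leads to the cycles, and letting $N$ grow with $k=1$ leads to the shift graph. In both directions we give bounds that hold for every length.

For the first direction it costs nothing to allow several edges. Fix $N\ge2$ and $k\ge1$. For $j\in\Z_N$, let $\bs_j$ be the binary word of length $Nk$ whose ones are at the coordinates congruent to $j$ modulo $N$.

\begin{theorem}\label{thm:circulant}
Let $\Delta\subseteq\Z_N\setminus\{0\}$ be nonempty. Let $G$ be the graph on $\{0,1\}^{Nk}$ with the edges $\bs_0\bs_j$, $j\in\Delta$, and let $H$ be the graph on $\Z_N$ with the edges $\{\tau,\tau+j\}$, $\tau\in\Z_N$, $j\in\Delta$. Then
$$\frac{\log\Theta(H)}{Nk+N-1}\le C(G)\le\frac{\log\Theta(H)}{Nk-N+1}.$$
\end{theorem}
\begin{IEEEproof}
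Assign to $\tau\in\{0,\ldots,N-1\}$ the word of length $Nk+N-1$ whose ones are at the coordinates congruent to $\tau$. At position $\tau$, this word shows $\bs_0$ and the word of $\tau+j$ shows $\bs_j$. Lemma~\ref{lm:block}(1) gives the lower bound.

Now take a word with $Nk-N+1$ positions. Inside an occurrence of $\bs_j$ at position $i$, the ones are exactly at the coordinates congruent to $i+j$. Any two such occurrences share at least $N$ symbols, hence a one, so they give the same residue $i+j$. Map the word to this residue, or to $0$ if no $\bs_j$ occurs. Distinguishable words are mapped to adjacent vertices of $H$, and Lemma~\ref{lm:block}(2) gives the upper bound.
\end{IEEEproof}

\begin{corollary}\label{cor:cycle}
For $N\ge2$ and $k\ge2$, we have $R(G_{N,k})=1/(Nk)$ and
$$\big|Nk\,C(G_{N,k})-\log\Theta(\Cyc_N)\big|\le\frac{\log3}{k-1}.$$
In particular, $C(G_{3,k})/R(G_{3,k})\to\log3$ and $C(G_{5,k})/R(G_{5,k})\to\frac12\log5$ as $k\to\infty$. An algorithm that approximates the capacities of the binary graphs with one edge to any prescribed accuracy would yield such an algorithm for $\Theta(\Cyc_N)$, for all $N$.
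\end{corollary}
\begin{IEEEproof}
The two words of $G_{N,k}$ differ in their first symbols and in their last symbols, so $\ell_{\bu}=\ell_{\bv}=Nk$. By Theorem~\ref{thm:circulant} with $\Delta=\{N-1\}$, the left side is at most
$$(N-1)C(G_{N,k})\le\frac{(N-1)\log3}{N(k-1)+1}\le\frac{\log3}{k-1}.$$
The other assertions follow from this estimate.
\end{IEEEproof}

\begin{example}
For $G_{3,2}=G(001001,100100)$, the words $10010010$, $01001001$ and $00100100$ are pairwise distinguishable. They give the rate $\frac18\log3\approx0.198$, whereas the quasi 2-code has rate $\frac16$.
\end{example}

\begin{example}
For $N=7$ and $\Delta=\{2,3\}$, the graph $G$ has two edges and $H$ is the complement of $\Cyc_7$. Hence $2^{7kC(G)}$ converges to the Shannon capacity of the seven-cycle, in the usual convention.
\end{example}

The second direction is covered by the two theorems of Section~\ref{sec:oneedge}.
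\begin{theorem}\label{thm:shift}
For $G=G(10^m,0^m1)$, we have $R(G)=1/(m+1)$ and
$$\frac{\log5}{2(m+5)}\le C(G)\le\frac{\log3}{m+1}.$$
Moreover, $mC(G)\to\log\Theta(H_{1,2})$ as $m\to\infty$.
\end{theorem}
\begin{IEEEproof}
Both words have least period $m+1$. This gives the value of $R(G)$ and, by Theorem~\ref{thm:upper}, the upper bound. For $0\le\alpha<\beta\le4$, take the word of length $m+5$ with ones exactly at the coordinates $\alpha$ and $\beta+m$. It shows $10^m$ at position $\alpha$ and $0^m1$ at position $\beta$. So cyclically consecutive pairs in the list $(0,1),(1,2),(2,3),(3,4),(1,3)$ give distinguishable words. The lower bound follows from Lemma~\ref{lm:block} and $\Theta(\Cyc_5)=\sqrt5$. Finally, $G$ has type $(1,2)$ with $\delta=\rho=1$, so Theorem~\ref{thm:limit} gives the limit.
\end{IEEEproof}

\begin{remark}
For these graphs the deletion bound of Lemma~\ref{lm:delete} is $r(1,m)\sim(\log m)/m$, so Theorem~\ref{thm:upper} improves on it by an unbounded factor. For $m=2$, however, the upper bound $0.406$ of \cite{CCB} is better than ours.
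\end{remark}

\section{Conclusion}
We have shown that the capacities of the binary graphs with one edge determine the Shannon capacities of the complements of all odd cycles. For words of a fixed type whose shift and period are $o(m)$, we expressed the capacity to first order through an explicit memoryless channel, and we found that the quasi 2-code loses at most the factor $\log3$, which is attained in the limit. The same factor is an upper bound at every length when the strings of the quasi 2-code have the least periods of the two words as their lengths.

We conjecture that $C(G)\le R(G)\log3$ for every graph with one edge. By Corollary~\ref{cor:cycle}, no smaller constant is possible. The exact capacity of Case~11 remains open, as does the value of $\Theta(H_{1,2})$, which lies between $\sqrt5$ and $3$. If this value is $3$, then Theorem~\ref{thm:shift} shows that the constant in both parts of Theorem~\ref{thm:upper} is best possible.

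\end{document}
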